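# Limits of gradient descent for online min-max problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bampis, Christou, Escoffier and Thắng showed that gradient descent on a linear relaxation, followed by rounding, learns min-max vertex cover with $2$-regret $3W\sqrt{nT}$. Here $n$ is the number of vertices, $T$ the horizon and $W$ the largest weight. We study how far the ratio and the additive term can be improved.

In the first part, we allow arbitrary convex sets, convex surrogate losses and rounding procedures, with no restriction on running time. For every fixed $\gamma>0$, a relaxation with ratio $2-\gamma$ must have dimension $n^{\Omega(\log\log n)}$, already when the graph is a perfect matching. The same bound holds for its diameter times its Lipschitz constant. For min-max path, spanning tree and perfect matching, these bounds hold for every constant ratio. No complexity assumption is used. In contrast, Follow the Perturbed Leader with an exact offline oracle has ratio $1$ on all these problems.

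In the second part, we replace the additive term by $W\lfloor n/2\rfloor$, using a deterministic polynomial-time algorithm. Among deterministic algorithms with an unbounded horizon, its $2$-regret is optimal on perfect matchings and within a factor two of optimal on every bipartite graph.

## 1 Introduction

In online learning, a player repeatedly commits to a solution before its cost is revealed, and is compared with the best fixed solution in hindsight. Two general methods apply when there are exponentially many solutions. *Follow the Leader* methods solve an offline problem on a perturbed history. *Gradient descent* methods move a point inside a convex relaxation and round it at each step.

Bampis et al. [1] compared these methods on min-max problems, where a solution costs the weight of its heaviest element. For vertex cover, they obtained vanishing $2$-regret by gradient descent. They also proved that a smaller constant ratio is Unique Games-hard, and that the offline problem used by Follow the Leader is NP-hard.

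Their hardness proof gives positive weight to only one vertex per round, so its losses are linear. On such losses, gradient descent over the convex hull of the vertex covers has ratio $1$, and the only difficulty is to compute with that hull. The proof therefore does not tell us whether the non-linear objective is an obstacle in itself. We address three questions:

- **(Q1)** If computation is free, can a richer relaxation of polynomial dimension reduce the ratio $2$ by a constant?
- **(Q2)** When both have exact oracles, is gradient descent as powerful as Follow the Leader?
- **(Q3)** What is the correct additive term at ratio $2$?

### 1.1 The online learning framework

An instance consists of a set $\mathcal U$ of $n$ elements and a family $\mathcal X$ of feasible subsets. In round $t$, the player chooses $X^t\in\mathcal X$, observes $w^t\in[0,W]^{\mathcal U}$, and pays $f(X^t,w^t)$, where $f(X,w)=\max_{u\in X}w_u$. The $\alpha$-regret is
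$$\sum_{t=1}^T \mathbb E\, f(X^t,w^t)-\alpha\min_{X\in\mathcal X}\sum_{t=1}^T f(X,w^t).$$
For $S\subseteq\mathcal U$, we write $f(X,S)$ for the cost under the indicator weights of $S$. It equals $1$ if $X$ meets $S$, and $0$ otherwise. The next definition asks only for these weights, which makes our lower bound stronger.

**Definition 1.** A *convex relaxation with ratio $\alpha$* consists of a convex subset $K$ of a real Hilbert space, a map $\varphi:\mathcal X\to K$, a convex function $\ell_S:K\to\mathbb R$ for each $S\subseteq \mathcal U$, and a random solution $\mathrm{Round}(z)\in\mathcal X$ for each $z\in K$. For all $X$, $S$ and $z$, we require
$$\ell_S(\varphi(X))\le\alpha f(X,S),\qquad \mathbb E\,f(\mathrm{Round}(z),S)\le \ell_S(z).\tag{1}$$
Its *dimension* is that of $K$. Its *width* is the diameter of $K$ times the largest Lipschitz constant of the functions $\ell_S$.

Online gradient descent on the losses $\ell_S$ has regret $O(\text{width}\cdot\sqrt T)$ [22]. By (1), the rounded solutions satisfy the same bound on their $\alpha$-regret. The algorithm of [1] follows this scheme: $K$ is the fractional vertex cover polytope and $\ell_S(z)=2\max_{u\in S}z_u$. Nothing in Definition 1 has to be efficiently computable.

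### 1.2 Our contribution

In Section 2, we prove a general lower bound for instances containing $k$ independent choices among $d$ elements. For fixed $d$ and $\gamma>0$, a relaxation with ratio $d-\gamma$ has dimension and width $k^{\Omega(\log\log k)}$ (Theorem 1). Consequently, $2$ is the best constant ratio for vertex cover among relaxations of polynomial dimension or polynomial width. For path, spanning tree, perfect matching, dominating set and feedback vertex set, such relaxations have no constant ratio. This answers (Q1) negatively.

Follow the Perturbed Leader with an exact oracle has vanishing regret on every min-max problem, so the answer to (Q2) is also negative. The lower bound concerns guarantees obtained through Definition 1, not arbitrary algorithms. Its dimension part does not depend on the update rule, so it also covers mirror descent and second-order methods.

The main step constructs distributions on solutions that have *exactly* the same low-order marginals, although each is good for its own set $S$ and no solution avoids many of these sets. We use Grothendieck's inequality to turn approximate agreement of the marginals into exact agreement.

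In Section 3, we answer (Q3) for deterministic algorithms. Let $\mathrm{ur}(G)\le n/2$ be the largest size of a uniquely restricted matching of the graph $G$. We achieve $2$-regret at most $W\,\mathrm{ur}(G)$ at all times. On every bipartite graph, no deterministic algorithm can guarantee less than half of this at all times (Theorem 7).

### 1.3 Further related works

A recent preprint [18] proves that vertex cover is NP-hard to approximate within $2-\gamma$. Together with the reduction of [1], it excludes polynomial-time vanishing $(2-\gamma)$-regret unless $NP=RP$. It does not constrain the intractable relaxations allowed here.

Unconditional factor-two barriers are known for particular semidefinite programs [14] and for linear programs with polynomially many inequalities [5]. These concern linear costs, for which an exact relaxation of dimension $n$ exists. Our bound places no restriction on the number or the form of the constraints. Goel et al. [12] prove a factor-two barrier in a different model, with general submodular costs accessed by value queries.

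The closest earlier lower bounds for general convex formulations are those of Feldman, Perkins and Vempala [11] and Feldman, Guzmán and Vempala [10], which use statistical queries for planted constraint satisfaction. Related limits are known for surrogate methods that learn halfspaces [7], and for linear approximation of disjunctions [15]. We know of no earlier bound of this kind giving the tight ratio for a min-max problem.

Definition 1 is a minimization analogue of the sandwich property of Si Salem et al. [21]. Our passage from marginals to arbitrary embeddings follows Sherstov's pattern matrix method [20]. Distributions with equal low-order marginals are studied in [6]. Our hypergraph is a cyclic version of the familiar graph joining almost antipodal points of a sphere; see, for example, [9].

The algorithm of Section 3 adapts the method of Bar-Yehuda and Even [4]; see also [16] for submodular covering. The lower bound there uses the convexity idea behind the balancing games of Bárány [2] and Bárány and Lim [3].

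## 2 Lower bounds for convex relaxations of min-max problems

### 2.1 General lower bound

**Definition 2.** A *$(d,k)$-selector* is a collection of $k$ disjoint subsets of $\mathcal U$, called groups, each of size $d$, with two properties. Every feasible solution meets every group. For every choice of one element per group, some feasible solution meets the groups in exactly the chosen elements.

For example, an induced matching with $k$ edges is a $(2,k)$-selector for vertex cover.

**Theorem 1.** *For every integer $d\ge2$ and every $\gamma\in(0,1)$, there are $c>0$ and $k_0$ such that the following holds. If an instance contains a $(d,k)$-selector with $k\ge k_0$, then every convex relaxation with ratio $\alpha\le d-\gamma$ has both dimension and width at least $k^{c\log\log k}$.*

The proof uses the following construction, given in Section 2.2. We say that $x\in\mathbb Z_d^E$ *meets* $S\subseteq E\times\mathbb Z_d$ if $(e,x_e)\in S$ for some $e\in E$.

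**Proposition 2.** *Let $d\ge2$ and $0<\delta\le1/d$. There is $C>1$ such that, for every integer $r\ge1$, there exist*

- *a set $E$ with $|E|\le\exp(C^r)$;*
- *a finite probability space $V$ and sets $S_v\subseteq E\times \mathbb Z_d$, for $v\in V$;*
- *distributions $\mu$ and $\mu_v$, for $v\in V$, on $\mathbb Z_d^E$,*

*with the following properties.*

1. *Every $x\in\mathbb Z_d^E$ meets $S_v$ with probability at least $1-\delta$ over $v$.*
2. *For every $v$, a sample from $\mu_v$ meets $S_v$ with probability at most $1/d+2\delta$.*
3. *For every $v$, the distributions $\mu_v$ and $\mu$ have the same marginal on every set of at most $r$ coordinates.*

*Proof of Theorem 1.* We may replace $K$ by the convex hull of $\varphi(\mathcal X)$. Then (1) gives $0\le\ell_S\le\alpha$ on $K$. Let $R$ be the diameter of $K$.

Apply Proposition 2 with $\delta=\gamma/(6d^2)$ and the largest $r$ such that $\exp(C^r)\le\sqrt k$. Thus $r=\Omega(\log\log k)$. Put $N=\lfloor\sqrt k\rfloor$. Index $|E|N\le k$ of the groups by $E\times[N]$, and label the elements of each by $\mathbb Z_d$. For $Y\in\mathbb Z_d^{E\times[N]}$, fix a feasible solution $X_Y$ that meets these groups in exactly the elements specified by $Y$. Set $\Phi(Y)=\varphi(X_Y)$.

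**Hiding the construction.** Choose $I\in[N]^E$ and $b\in\mathbb Z_d^E$. A distribution on $\mathbb Z_d^E$ induces one on $Y$ as follows: draw $x$, put $Y_{e,I(e)}=x_e+b_e$, and choose all other coordinates independently and uniformly. Let $\bar z$ and $z_v$ be the means of $\Phi(Y)$ induced by $\mu$ and $\mu_v$. These points belong to $K$.

Let $S'_v\subseteq\mathcal U$ consist of the elements labelled $j+b_e$ in group $(e,I(e))$, for $(e,j)\in S_v$. Every feasible solution meets every group. Hence property 1 and (1) give
$$\mathbb E_v\,\ell_{S'_v}(z)\ge1-\delta\qquad\text{for all }z\in K.$$
On the other hand, convexity, (1) and property 2 give
$$\ell_{S'_v}(z_v)\le\alpha(1/d+2\delta)\le1-\gamma/d+2d\delta.$$
Therefore, for every choice of $I$ and $b$,
$$\mathbb E_v\big[\ell_{S'_v}(z)-\ell_{S'_v}(z_v)\big]\ge\frac{\gamma}{2d}\qquad\text{for all }z\in K.\tag{2}$$

**The points $z_v$ are close to $\bar z$.** Let $\zeta=\exp(2\pi\mathrm i/d)$. In the complexified Hilbert space, expand
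$$\Phi(Y)=\sum_{a\in\mathbb Z_d^{E\times[N]}}\widehat\Phi(a)\,\zeta^{a\cdot Y}.$$
Write $a\prec I$ if the support of $a$ lies in $\{(e,I(e)):e\in E\}$, and identify such an $a$ with a vector in $\mathbb Z_d^E$. All other characters have mean zero under the induced distributions. Thus
$$z_v-\bar z=\sum_{a\prec I}\widehat\Phi(a)\,\zeta^{a\cdot b}\big(\mathbb E_{\mu_v}\zeta^{a\cdot x}-\mathbb E_\mu\zeta^{a\cdot x}\big).$$
The last factor has modulus at most $2$. By property 3, it vanishes when $|\operatorname{supp}a|\le r$.

Now take $I$ and $b$ uniformly at random. The characters $\zeta^{a\cdot b}$ are orthogonal, and $\Pr[a\prec I]\le N^{-|\operatorname{supp}a|}$. By Parseval's identity,
$$\mathbb E_{I,b}|z_v-\bar z|^2\le4N^{-r}\sum_{a\ne0}|\widehat\Phi(a)|^2\le4N^{-r}R^2.$$
We can therefore fix $I$ and $b$ such that
$$\mathbb E_v|z_v-\bar z|\le2RN^{-r/2}.\tag{3}$$

**Width.** Suppose every $\ell_S$ is $L$-Lipschitz. Taking $z=\bar z$ in (2) and using (3), we obtain $LR\ge\frac{\gamma}{4d}N^{r/2}$.

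**Dimension.** Let $K$ have dimension $D$. By John's theorem [17, Chapter 13], we can choose an origin and a Euclidean norm on its affine hull so that $B\subseteq K\subseteq D\cdot B$, where $B$ is the unit ball. Conditions (1) are unaffected. We apply (3) with this norm, for which $R\le2D$.

Put $\theta=\gamma/(4d^2)$. The ball of radius $\theta$ around any point of $(1-\theta)K$ lies in $K$. Since $\ell_S$ is convex with values in $[0,\alpha]$, it is $(\alpha/\theta)$-Lipschitz on $(1-\theta)K$. Also, $\ell_S((1-\theta)z_v)\le\ell_S(z_v)+\theta\alpha$. Taking $z=(1-\theta)\bar z$ in (2) gives
$$\frac\gamma{2d}\le\theta\alpha+\frac\alpha\theta\cdot4DN^{-r/2}.$$
Hence $D\ge\gamma^2N^{r/2}/(64d^4)$. Since $N^{r/2}=k^{\Omega(\log\log k)}$, both bounds follow. ∎

The theorem applies to the min-max graph problems considered in [1], and to spanning trees.

**Corollary 3.** *Fix $\gamma\in(0,1)$. For min-max vertex cover on a perfect matching with $n$ vertices, every convex relaxation with ratio $2-\gamma$ has dimension and width $n^{\Omega(\log\log n)}$.*

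*Proof.* The edges form a $(2,n/2)$-selector. ∎

**Corollary 4.** *Fix $\alpha\ge1$. The min-max versions of $s$–$t$ path, spanning tree, perfect matching, dominating set and feedback vertex set each have arbitrarily large instances on which every convex relaxation with ratio $\alpha$ has dimension and width $n^{\Omega(\log\log n)}$.*

*Proof.* Let $d=\lceil\alpha\rceil+2$. For each problem we give a $(d,k)$-selector with $n=\Theta(k)$.

For paths and trees, take vertices $s=h_0,h_1,\dots,h_k=t$ and join $h_{i-1}$ to $h_i$ by $d$ internally disjoint paths of length two. Group $i$ consists of their first edges. Each group is a cut. Any choice of one edge per group extends to a path, and to a spanning tree, using second edges only.

For perfect matching, take $k$ disjoint copies of $K_{d,d}$, with the edges at one fixed vertex of each copy as a group. For dominating set, take $k$ disjoint $d$-cliques. For feedback vertex set, take $k$ disjoint $d$-cycles. ∎

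### 2.2 Distributions with equal marginals

We prove Proposition 2 in two stages. We first construct distributions whose marginals almost agree, and then correct them. The set $E$ grows as the error decreases, so the cost of the correction must be independent of $|E|$. We measure the error in a norm that permits this.

For a complex function $H(y_1,\dots,y_s)$ on a product of finite sets, let $\|H\|$ be the least value of $\sum_h c_h$ over all finite representations
$$H=\sum_h c_h\prod_{l=1}^s\omega_{h,l}(y_l),\qquad c_h\ge0,\quad |\omega_{h,l}|\le1.$$
This is the projective tensor norm. It does not increase when dummy variables are added. We use three further facts.

- **(N1)** An average of products $\prod_l\omega_l(y_l)$ with $|\omega_l|\le1$ has norm at most $1$. Multiplying representations also shows that $\|HH'\|\le\|H\|\,\|H'\|$.
- **(N2)** For any map $\psi$, the function $\mathbf 1[y=\psi(y')]$ has norm at most $1$. Indeed, it equals $\mathbb E[\xi(y)\xi(\psi(y'))]$ for independent uniform signs $\xi(\cdot)$.
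- **(N3)** For vectors $a(y)$ and $b(y')$ in a real Hilbert space, the function $\langle a(y),b(y')\rangle$ has norm at most $2\max|a|\max|b|$. This is the dual form of Grothendieck's inequality, whose constant is less than $2$ [19].

The next lemma performs the correction; its proof is in Appendix A. Put $\Lambda=E\times\mathbb Z_d$. Call $u_1=(e_1,j_1),\dots,u_s=(e_s,j_s)$ *separated* if $e_1,\dots,e_s$ are distinct. For a signed measure $\rho$ on $\mathbb Z_d^E$, let $\rho[u_1,\dots,u_s]$ be the measure of $\{x:x_{e_l}=j_l\text{ for all }l\}$.

**Lemma 5.** *Let $\rho$ and $\rho_v$, for $v\in V$, be distributions on $\mathbb Z_d^E$. Suppose that for each $1\le s\le r$ there is a real function $\Delta_s$ on $V\times\Lambda^s$, symmetric in its last $s$ arguments, with $\|\Delta_s\|\le\beta$ and*
$$\Delta_s(v,u_1,\dots,u_s)=\rho_v[u_1,\dots,u_s]-\rho[u_1,\dots,u_s]$$
*on separated tuples. Then there are distributions $\mu$ and $\mu_v$ satisfying property 3 of Proposition 2 such that, for every $v$ and every event $\mathcal A$,*
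$$\mu_v(\mathcal A)\le\rho_v(\mathcal A)+r(264d)^r\beta.$$

**A smooth choice of one label.** Recall that $\zeta=\exp(2\pi\mathrm i/d)$. For $p\in\mathbb C^q$, put $g(p)=\sum_l g_lp_l$, where the real and imaginary parts of the $g_l$ are independent standard normal variables. If $|p|=1$, then $g(p)$ has the law of $g_1$.

Fix a smooth function $F:\mathbb C\to[0,1]$ such that $F-1/d$ has compact support and
$$\sum_{j\in\mathbb Z_d}F(\zeta^jy)=1\quad\text{for all }y,\qquad\Pr[F(g_1)>0]\le\frac1d+\delta.\tag{4}$$

To construct $F$, convolve the indicator of an arc of length $2\pi/d$ with a narrow smooth probability density on the circle. The resulting function $\psi$ is positive on at most a fraction $1/d+\delta/2$ of the circle, and its $d$ rotations sum to $1$. Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $(0,\infty)$, such that $\Pr[\chi(|g_1|)=1]\ge1-\delta/2$. Then take
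$$F(y)=\chi(|y|)\,\psi(\arg y)+\frac{1-\chi(|y|)}d.$$

By Fourier inversion, $F(y)=\int_{\mathbb C}\exp(\mathrm i\operatorname{Re}(ty))\,d\sigma(t)$, where the complex measure $\sigma$ is an atom at zero plus a rapidly decreasing density. Thus
$$A=1+\int(1+|t|^2)\,d|\sigma|(t)$$
is finite and depends only on $d$ and $\delta$.

**Lemma 6.** *Let $a_1,\dots,a_s,b_1,\dots,b_s$ map a finite set into the unit sphere of $\mathbb C^q$, with $|a_l(u)-b_l(u)|\le\varepsilon$ for all $l$ and $u$. As a function of $(u_1,\dots,u_s)$,*
$$\Big\|\,\mathbb E\prod_{l=1}^sF\big(g(a_l(u_l))\big)-\mathbb E\prod_{l=1}^sF\big(g(b_l(u_l))\big)\Big\|\le4\varepsilon sA^s.$$

*Proof.* Fix $t_1,\dots,t_s\in\mathbb C$ and put $\tau=\sum_l|t_l|$. Define $Q_a=-\frac12|\sum_lt_la_l(u_l)|^2$, and define $Q_b$ similarly. Then
$$\exp(Q_a)=\mathbb E\prod_l\exp\big(\mathrm i\operatorname{Re}(t_l\,g(a_l(u_l)))\big).$$
By (N1), $\|\exp(Q_a)\|\le1$, and likewise $\|\exp(Q_b)\|\le1$.

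The diagonal terms cancel in $Q_b-Q_a$, because all vectors are unit vectors. Using the real inner product on $\mathbb C^q$ and omitting the arguments,
$$Q_b-Q_a=\sum_{l<m}\Big(\langle t_l(a_l-b_l),t_ma_m\rangle+\langle t_lb_l,t_m(a_m-b_m)\rangle\Big).$$
By (N3), $\|Q_a-Q_b\|\le4\varepsilon\sum_{l<m}|t_l||t_m|\le2\varepsilon\tau^2$.

Write $\exp(Q_a)-\exp(Q_b)=\exp(Q_b)(\exp(Q_a-Q_b)-1)$ and expand the last exponential as a power series. By (N1),
$$\|\exp(Q_a)-\exp(Q_b)\|\le\min\{2,\exp(2\varepsilon\tau^2)-1\}\le4\varepsilon\tau^2\le4\varepsilon s\prod_l(1+|t_l|^2).$$
The function in the statement is the integral of $\exp(Q_a)-\exp(Q_b)$ against $\sigma^{\otimes s}$. The bound follows. ∎

The bound of Lemma 6 does not depend on $q$. We may therefore choose $\varepsilon$ first and the dimension $q$ afterwards.

*Proof of Proposition 2.* Set
$$\varepsilon=\frac{\delta}{4r^2\big(264\,d(2d+1)A\big)^r},\qquad q=\left\lceil\frac{16\ln(4/\delta)}{\varepsilon^2}\right\rceil.$$

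**The sets $S_v$.** Let $V$ be an $(\varepsilon/2)$-net of the unit sphere of $\mathbb C^q$, with $|V|\le(5/\varepsilon)^{2q}$. To sample $v\in V$, draw a uniform point of the sphere and take its nearest net point.

Let $E$ be the set of tuples $e=(e(j))_{j\in\mathbb Z_d}\in V^d$ for which some unit vector $p_e$ satisfies
$$|e(j)-\zeta^jp_e|\le\varepsilon\qquad\text{for all }j.$$
Fix one such $p_e$ for each $e$. Distinct points $\zeta^jp_e$ are at distance at least $4/d>2\varepsilon$, so the entries of $e$ are distinct. Also, $|E|\le(5/\varepsilon)^{2qd}\le\exp(C^r)$ for some $C=C(d,\delta)$. Define
$$S_v=\{(e,j):e(j)=v\}.$$

**Property 1.** We use concentration of measure in the following form [17, Chapter 14]. If two measurable subsets of the unit sphere of $\mathbb R^m$ are at distance at least $t$, then one of them has normalized measure at most $2\exp(-mt^2/8)$.

Fix $x$, and let $V_0$ be the set of $v$ such that $x$ does not meet $S_v$. No tuple $e$ has all its entries in $V_0$, since $x$ meets $S_{e(x_e)}$.

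Suppose that $V_0$ has probability at least $\delta$. The points within distance $\varepsilon/2$ of $V_0$ then have measure at least $\delta$. Since $2\exp(-q\varepsilon^2/16)\le\delta/2$, the points at distance more than $\varepsilon$ from $V_0$ have measure at most $\delta/2<1/d$. By a union bound, some unit vector $p$ has all $d$ rotations $\zeta^jp$ within distance $\varepsilon$ of $V_0$. This gives a tuple of $E$ with all its entries in $V_0$, a contradiction.

**The approximate distributions.** For $u=(e,j)$ and $i\in\mathbb Z_d$, define the unit vectors
$$a^*(u)=\zeta^jp_e,\qquad a^i(u)=\zeta^{j-i}e(i).$$
They satisfy $|a^i(u)-a^*(u)|\le\varepsilon$. Put $\kappa_i(v,u)=\mathbf 1[e(i)=v]$ and $\kappa_*=1-\sum_{i\in\mathbb Z_d}\kappa_i$. For each $(v,u)$, exactly one of these $d+1$ numbers equals $1$, and which one does not depend on $j$. Define
$$y_u=F\big(g(a^*(u))\big),\qquad y^v_u=\sum_{i\in\mathbb Z_d\cup\{*\}}\kappa_i(v,u)\,F\big(g(a^i(u))\big).$$
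In words, $y^v$ is obtained by slightly moving $p_e$, for every tuple $e$ containing $v$, so that one of its rotations is exactly $v$.

By (4), both $(y_{(e,j)})_j$ and $(y^v_{(e,j)})_j$ are probability vectors. To sample from $\rho$, draw $g$ and then choose the coordinates independently, with $x_e=j$ having probability $y_{(e,j)}$. Define $\rho_v$ in the same way from $y^v$.

For every $u\in S_v$, we have $y^v_u=F(g(v))$. When this common value is zero, the sample avoids all of $S_v$. Hence (4) gives
$$\rho_v(x\text{ meets }S_v)\le1/d+\delta.\tag{5}$$

**Properties 2 and 3.** Let
$$\Delta_s(v,u_1,\dots,u_s)=\mathbb E\prod_ly^v_{u_l}-\mathbb E\prod_ly_{u_l}.$$
This function is real and symmetric in the $u_l$, and it has the value required by Lemma 5 on separated tuples. Since the $\kappa_i$ sum to $1$,
$$\Delta_s=\sum_{i_1,\dots,i_s}\prod_l\kappa_{i_l}(v,u_l)\cdot\Big(\mathbb E\prod_lF\big(g(a^{i_l}(u_l))\big)-\mathbb E\prod_lF\big(g(a^*(u_l))\big)\Big),$$
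where each $i_l$ ranges over $\mathbb Z_d\cup\{*\}$. By (N2), the norms of the $d+1$ functions $\kappa_i$ sum to at most $2d+1$. For $s\le r$, (N1) and Lemma 6 therefore give
$$\|\Delta_s\|\le\beta:=4\varepsilon r\big((2d+1)A\big)^r.$$
Our choice of $\varepsilon$ makes $r(264d)^r\beta=\delta$. Lemma 5 now gives property 3 and, together with (5), property 2. ∎

### 2.3 Matching upper bound and comparison with Follow the Leader

The ratio in Theorem 1 is tight. Consider the hitting sets of a family of sets of size at most $d$. Take the fractional hitting set polytope, put $\ell_S(z)=d\max_{u\in S}z_u$, and round up the coordinates that are at least $1/d$. This relaxation has ratio $d$, dimension at most $n$ and width at most $d\sqrt n$. For $d=2$, it is the relaxation of [1].

Follow the Leader has no corresponding barrier. Dudík et al. [8] prove the following for costs in $[0,1]$; see also [1, Appendix B]. Suppose that $m$ fixed instances have costs in $\{0,1\}$ and together distinguish all solutions. Then Generalized Follow the Perturbed Leader has regret $O(m\sqrt T)$, using one exact minimization of a nonnegative combination of instances per round.

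For any min-max problem, the $n$ singleton weight vectors are such instances, since $f(X,\{u\})=\mathbf 1[u\in X]$. An exact offline oracle, which is NP-hard to implement in general, thus gives ratio $1$ and regret $O(Wn\sqrt T)$. By Corollaries 3 and 4, no relaxation of polynomial dimension or width does the same, whatever oracles are available for projection and rounding.

## 3 The additive term for min-max vertex cover

We now fix the ratio $2$ and turn to (Q3). A matching is *uniquely restricted* if it is the only perfect matching of the subgraph induced by its endpoints [13]. Let $\mathrm{ur}(G)\le\lfloor n/2\rfloor$ be the largest size of such a matching.

The algorithm keeps a credit $c_v\in[0,W]$ at each vertex. The vertices with positive credit form an independent set at the end of every round.

> **Algorithm 1: Online min-max vertex cover with credits**
>
> Set all credits to zero. For $t=1,2,\dots$:
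>
> 1. Extend $\{v:c_v>0\}$ to a maximal independent set $J^t$, and play its complement $X^t$.
> 2. Observe $w^t$. If the cost is zero, go to the next round. Otherwise, *charge* a heaviest vertex $v\in X^t$ by setting $c_v=w^t_v$.
> 3. While $c_v>0$ and some neighbour $u$ of $v$ has $c_u>0$, subtract $\min\{c_u,c_v\}$ from both credits.

**Theorem 7.** *Let the weights lie in $[0,W]$.*

1. *On every graph $G$, Algorithm 1 has $2$-regret at most $W\,\mathrm{ur}(G)$ at all times.*
2. *If $G$ is bipartite and a deterministic algorithm guarantees $2$-regret at most $R$ at all times, then $R\ge W\,\mathrm{ur}(G)/2$.*
3. *If $G$ is a perfect matching on $n$ vertices, such a guarantee requires $R\ge Wn/2$.*

*Proof.* By scaling, assume $W=1$.

(1) Let $y_{uv}$ be the total amount subtracted from each endpoint of the edge $uv$ in step 3. A vertex has zero credit just before it is charged. Its total charge is therefore $c_v+\sum_uy_{uv}$, and the algorithm pays $2\sum_{uv}y_{uv}+\sum_vc_v$ in total.

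At most one vertex is charged in each round, by an amount equal to its weight. Every fixed cover thus pays at least the total charge of its vertices, which is at least $\sum_{uv}y_{uv}$. Hence the $2$-regret is at most the number $h$ of vertices with positive credit.

Order these vertices $v_1,\dots,v_h$ by the time of their last charge. Each has had positive credit ever since. At the last charge of $v_i$, the maximal independent set contained $v_1,\dots,v_{i-1}$ and some neighbour $u_i$ of $v_i$. So $u_i$ is adjacent to $v_i$, but not to any $v_j$ with $j<i$.

Since the $v_i$ are independent, these $2h$ vertices are distinct. In the subgraph they induce, the only neighbour of $v_1$ is $u_1$. Deleting this pair and repeating shows that $\{v_iu_i\}$ is the only perfect matching. Thus $h\le\mathrm{ur}(G)$.

(2) Let $\{a_ib_i\}_{i\le h}$ be a uniquely restricted matching of size $h=\mathrm{ur}(G)\ge1$, with all $a_i$ on the same side. Draw an arc $i\to j$ when $i\ne j$ and $a_ib_j$ is an edge. A directed cycle would give a second perfect matching. We can therefore number the pairs so that $a_i$ is not adjacent to $b_j$ for $i<j$. For $0\le m\le h$, the set
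$$I_m=\{a_1,\dots,a_m,b_{m+1},\dots,b_h\}$$
is then independent.

Consider the following adversaries. In each round, choose an index $i$ and give weight $1$ to an endpoint of $a_ib_i$ that lies in the algorithm's cover. Give weight $0$ to all other vertices. The algorithm pays $1$ in every round.

Let $y_i$ be the number of rounds in which $a_i$ had weight $1$, minus the corresponding number for $b_i$. Let $\mathcal Y\subseteq\mathbb Z^h$ be the set of reachable vectors $y$. For every $y\in\mathcal Y$ and every $i$, changing $y_i$ by one of $+1$ and $-1$ gives another vector in $\mathcal Y$.

The $2$-regret against the complement of $I_m$ equals
$$L_m(y)=\sum_{i\le m}y_i-\sum_{i>m}y_i,$$
so $L_m\le R$ on $\mathcal Y$. For real $s$, define
$$H(s)=\sup_{y\in\mathcal Y}\sum_i(s-i)y_i.$$
The expression inside the supremum equals
$$\frac12\sum_{m=1}^{h-1}L_m(y)+\Big(s-\frac{h+1}2\Big)\sum_iy_i.$$
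The bounds on $L_0$ and $L_h$ give $|\sum_iy_i|\le R$. Hence $H$ is finite, convex and $R$-Lipschitz.

Fix $i\in[h]$, and take $y$ arbitrarily close to attaining $H(i)$. The vector $y$ and its neighbour in coordinate $i$ define two affine functions of $s$. They agree at $s=i$, and their slopes differ by $1$. Therefore
$$H(i+\tfrac12)+H(i-\tfrac12)\ge2H(i)+\tfrac12.$$
The average slope of $H$ on $[i,i+\frac12]$ thus exceeds that on $[i-\frac12,i]$ by at least $1$. By convexity, these increases add up over $i=1,\dots,h$. All slopes lie in $[-R,R]$, so $h\le2R$.

(3) Use the same adversary, choosing each edge once. The algorithm pays $n/2$, while the unchosen endpoints form a cover of cost zero. ∎

## 4 Conclusion

For min-max vertex cover, the linear relaxation of [1] has the best constant ratio among all convex relaxations of polynomial dimension or width, including intractable ones. This barrier comes from the non-linear objective, since it disappears for linear losses. The additive term of [1], on the other hand, can be made independent of the horizon.

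Two questions remain. The first is the true dimension needed for ratio $2-\gamma$: our lower bound is $n^{\Omega(\log\log n)}$, while the simplex over all covers has exponential dimension. The second is whether the factor two between the bounds of Theorem 7 can be removed, and what replaces $\mathrm{ur}(G)$ on non-bipartite graphs.

## A Missing proof in Section 2

*Proof of Lemma 5.* A *moment of order $s$* of a signed measure $\lambda$ is a value $\lambda[u_1,\dots,u_s]$ on a separated tuple whose labels are all nonzero. The moment of order zero is the total mass. Since $\mathbf 1[x_e=0]=1-\sum_{j\ne0}\mathbf 1[x_e=j]$, the moments of order at most $r$ determine all marginals on at most $r$ coordinates.

**One product.** Fix $1\le s\le r$ and functions $\omega_1,\dots,\omega_s:\Lambda\to[0,1]$. We construct a signed measure $\lambda$ of total variation at most $(66d)^r$ whose moments of order $s$ are
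$$\frac1{s!}\sum_{\pi\in\mathfrak S_s}\prod_{l=1}^s\omega_{\pi(l)}(u_l),\tag{6}$$
and whose moments of every other order in $\{0,\dots,r\}$ vanish.

For $B\subseteq[s]$ and $\theta\in[0,1]$, let $P_{B,\theta}$ be the product distribution in which $x_e=j\ne0$ has probability
$$\frac{\theta}{ds}\sum_{l\in B}\omega_l(e,j).$$
These probabilities are at most $1/d$, and label $0$ receives the remainder.

For $0\le i\le r$, let $\eta_i$ be the coefficient of $\theta^s$ in the Lagrange polynomial
$$\prod_{0\le i'\le r,\ i'\ne i}\frac{r\theta-i'}{i-i'}.$$
Then $\sum_i\eta_i(i/r)^m=\mathbf 1[m=s]$ for $0\le m\le r$, and
$$\sum_i|\eta_i|\le\sum_i\frac{(2r)^r}{i!\,(r-i)!}=\frac{(4r)^r}{r!}\le11^r.$$
Set
$$\lambda=\frac{(ds)^s}{s!}\sum_{B\subseteq[s]}(-1)^{s-|B|}\sum_{i=0}^r\eta_iP_{B,i/r}.$$
A moment of order $m$ of $P_{B,\theta}$ is proportional to $\theta^m$. Among the orders $0,\dots,r$, the sum over $i$ therefore retains only order $s$. Inclusion–exclusion over $B$ then retains exactly the terms using each $\omega_l$ once, which gives (6). The total variation is at most $(6d)^s11^r\le(66d)^r$.

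**The whole error.** Take a representation of $\Delta_s$ whose coefficients sum to at most $\beta$. Split each factor depending on a variable $u_l$ into the positive and negative parts of its real and imaginary parts. Expand the products, move the signs and powers of $\mathrm i$ into the factor depending on $v$, and take real parts. This gives
$$\Delta_s=\sum_hc_h\,\xi_h(v)\prod_{l=1}^s\omega_{h,l}(u_l),$$
where $c_h\ge0$, $\sum_hc_h\le4^s\beta$, $\xi_h(v)\in[-1,1]$, and each $\omega_{h,l}$ has values in $[0,1]$.

Since $\Delta_s$ is symmetric, we may replace each product by its symmetrization (6). Let $\lambda_h$ be the corresponding signed measure. Summing over the terms of all orders $s=1,\dots,r$, put
$$\lambda^v=\sum_hc_h\xi_h(v)\lambda_h,\qquad J=\sum_hc_h|\lambda_h|.$$
The measure $\lambda^v$ has total mass zero, and $\rho_v-\lambda^v$ has the same moments as $\rho$ up to order $r$. The nonnegative measure $J$ does not depend on $v$. It satisfies $J-\lambda^v\ge0$, and its mass $M$ is at most $r(264d)^r\beta$.

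Consequently,
$$\mu=\frac{\rho+J}{1+M},\qquad\mu_v=\frac{\rho_v+J-\lambda^v}{1+M}$$
are probability distributions with the same marginals on every set of at most $r$ coordinates. Finally, $J-\lambda^v$ has mass $M$, so $\mu_v(\mathcal A)\le\rho_v(\mathcal A)+M$ for every event $\mathcal A$. ∎
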